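# Limits of Relative Order Invariance in CAD With Multiple Equational Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In work on equational projection for cylindrical algebraic decomposition (CAD), Davenport, England and McCallum proved the following. If $f$ is delineable and $\mathrm{res}(f,g)$ is order-invariant on a connected submanifold of codimension at most one, then $g|_{f=0}$ has constant order on each non-singular section of $f$. They conjectured that the codimension hypothesis can be dropped, and suggested the multiplicity of a variety as a basis for a more general theory.

We show that the conjecture fails in codimension two, and that no coordinate-free pointwise invariant can replace relative order in both the conjecture and their delineability theorem. We then consider invariants of the germ $g|_{f=0}$ up to coordinate changes, units and unused variables. Those which satisfy the conjecture are exactly the functions of the set of exponents in the prime factorization of the germ. The conjecture does hold over cells built by unreduced projection without nullification. On singular sections, however, the multiplicity of $f=g=0$ can vary by an arbitrarily large factor within one such cell of $\mathbf R^4$. Finally, for a fixed variable ordering, enforcing the conjectured invariance can raise the number of cells from $27$ to at least $2^{2^{(n-7)/4}}$.

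## 1 Introduction

Collins [Co98] proposed that equational constraints (ECs) be used to shrink every projection step of CAD-based quantifier elimination. The difficulty in justifying this is that the basic lifting lemma [Mc99] assumes order-invariance but delivers only sign-invariance, so it cannot be iterated.

Davenport, England and McCallum [DEM26] bridge this gap at the second step by means of the order of a polynomial relative to the constraint hypersurface. Their argument has two halves. Projection makes the relative order constant, and constant relative order gives delineability at the next level. The first half is proved only over submanifolds of codimension at most one. They conjecture that this restriction is unnecessary, and suggest that multiplicity, or a related notion, may extend the theory. We determine how far this approach can be taken.

Our first two results concern arbitrary submanifolds. The conjecture is false, and the fault does not lie in the choice of invariant: no coordinate-free invariant of two polynomials at a point can serve in both halves (Theorem 1). We then identify what survives of the first half. The set of exponents in the factorization of $g|_{f=0}$ is constant in every codimension, and every intrinsic invariant with this property is a function of that set (Theorem 2).

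Our other results concern the cells which algorithms construct. The conjecture holds if the lower levels use unreduced projection and no nullification occurs (Theorem 3). Even under those conditions, multiplicity does not extend it to singular sections, where it can jump by an unbounded factor (Theorem 4). When the lower levels use fully reduced projection, restoring the conjectured invariance can cost doubly exponentially many cells (Theorem 5).

These results limit the invariance properties of CAD cells. They do not assert that Collins' scheme ever returns a wrong truth value.

### 1.1 Notation

Variables are ordered $x_1\prec\dots\prec x_n$. The operators $\mathrm{res}$, $\mathrm{discr}$ and $\mathrm{ldcf}$ refer to the last variable. Submanifolds are real analytic. Delineability means analytic delineability [Mc98], which includes constancy of the multiplicity of each real root. A polynomial is *nullified* at a point if it vanishes on the whole line above that point.

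- **Relative order.** If $f(p)=0$ and $\nabla f(p)\ne0$, then $\mathrm{ord}_p\,g|_{f=0}$ is the order at $p$ of the restriction of $g$ to the manifold $f=0$.
- **Multiplicity.** We write $\mathrm{mult}_p(f,g)$ for the Hilbert–Samuel multiplicity at $p$ of the complex scheme $f=g=0$. At non-singular points of $f=0$ it equals the relative order.
- **Admissible section.** Let $f,g$ be real polynomials of positive degree in $x_n$, with $r=\mathrm{res}(f,g)\neq0$. Let $S\subseteq\mathbf R^{n-1}$ be a connected submanifold on which $f$ is delineable and $r$ is order-invariant. A section of $f$ over $S$ is *admissible* for $(f,g)$ if $\nabla f$ vanishes nowhere on it.

The conjecture says that relative order is constant on every admissible section.

### 1.2 Examples

**Example 1.** Take $t\prec x\prec y\prec z$, let $i,j\ge1$, and put
$$f=z^2-y,\qquad g_{ij}=z^2+t^ix^j .$$
The resultant $(y+t^ix^j)^2$ has order $2$ along the $t$-axis, over which $f=z^2$. Hence
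$$\sigma_0=\{(t,0,0,0):t>-1\}$$
is admissible. The functions $t,x,z$ are coordinates on $f=0$. So $g_{11}|_{f=0}$ has order $2$ at the origin and order $1$ elsewhere on $\sigma_0$, and the conjecture is false. Both $n=4$ and the codimension $2$ are least possible.

This section occurs in an actual computation. Apply Algorithm 1 of [DEM26], with its first step fully reduced, to
$$(\exists x)(\exists y)(\exists z)\,[\,f=0\wedge y-x^j=0\wedge x=0\wedge g_{ij}\ge0\,].$$
The first step produces the factors $y$ and $y+t^ix^j$. The second produces $x^j$ and $(1+t^i)x^j$, and the third leaves $1+t^i$. This is so whether the last two steps are fully reduced or semi-restricted. Thus $\sigma_0$ lies in a single cell.

**Example 2.** With the same ordering, put
$$f=z^6+xyz+x^3-y^2,\qquad g=z^6+2xyz+3(x^3-y^2)+ty^2 .$$
Even with unreduced projection at every level, an open segment of the $t$-axis containing the origin is a single cell. Yet the multiplicity of $f=g=0$ exceeds $6$ at the origin and equals $6$ at the other points of the segment. We verify this in Section 5.1.

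### 1.3 Outline of the paper

Section 2 recalls the results of [DEM26] and discusses related work. Section 3 proves the impossibility and classification theorems. Section 4 proves the conjecture over unreduced cells. Section 5 constructs the two families of examples behind Theorems 4 and 5, and Section 6 concludes.

## 2 Background material

### 2.1 Equational projection and relative order

For an irreducible basis $A$, the Brown–McCallum projection $P(A)$ consists of the leading coefficients, discriminants and pairwise resultants of its elements [Br01]. We call this projection *unreduced*. If $E\subseteq A$ is the set of factors of the chosen constraint (the *pivot*), the fully reduced projection is
$$P_E(A)=P(E)\cup\{\mathrm{res}(e,g):e\in E,\ g\in A\setminus E\}.$$
The semi-restricted projection also contains the discriminants and leading coefficients of $A\setminus E$; see [Mc01, EBD20]. For an arbitrary set of polynomials, one projects the irreducible factors involving the last variable and adds the contents.

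The two halves of the argument in [DEM26] are as follows.

**Theorem A** ([DEM26, Theorem 3]). *Relative order is constant on every admissible section whose base $S$ has codimension at most one.*

**Theorem B** ([DEM26, Theorems 2 and 4]). *Let $e(x_1,\dots,x_{n-1})$ have positive degree in $x_{n-1}$, and let $\sigma$ be a connected submanifold consisting of non-singular points of $e=0$. Let $d\ne0$ be prime to $e$, and suppose $\mathrm{ord}_p\,d|_{e=0}$ is constant on $\sigma$. Let $F,G$ have positive degree in $x_n$.*

1. *If $d=\mathrm{discr}(F)$, $\mathrm{ldcf}(F)$ is sign-invariant on $\sigma$, and $F$ is nowhere nullified on $\sigma$, then $F$ is delineable on $\sigma$.*
2. *If $d=\mathrm{res}(F,G)$ and $F$ is delineable on $\sigma$, then $G$ is sign-invariant on each section of $F$ over $\sigma$.*

The conjecture is stated in the remark following Theorem 3 of that paper, and the suggestion about multiplicity in its final section.

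### 2.2 Related work and analytic tools

Relative order was introduced in [DEM26] to replace an intersection order from [MNDS20] which had proved to depend on coordinates. Michel, Brown and Mathonet [MBM] develop the more general *restricted order*. Their key hypothesis is the local existence of a submanifold containing the cell on which the order is constant along the cell. This is a condition on the cell rather than a pointwise invariant, so Theorem 1 does not apply to it. In Example 1 the surface $x=0,\ y=z^2$ is such a submanifold. The quadric cone underlying $g_{11}$ was used in [MPP19] to distinguish order-invariance from Lazard valuation-invariance.

The definition of unreduced cells is closely related to Zariski equisingularity, which is known to imply constant multiplicity for a hypersurface. Parusiński and Păunescu [PP17] prove this by transporting arcs, following an idea of Fukui [Fu97]. Section 4 adapts their method to a divisor on a smooth hypersurface, with a direct construction for one arc at a time.

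Weighted homogeneous families are a classical source of counterexamples in equisingularity [BS75]. Families of space curves with constant Milnor number and varying multiplicity appear in [BG80], including, as we recall, a complete intersection due to Henry. The additional content of Theorem 4 is that all the iterated discriminants and resultants fail to detect the jump, and that its ratio is unbounded.

We use two tools repeatedly. First, if a product of non-zero analytic functions is order-invariant on a connected set, then so is each factor [Mc88, Lemma A.3]. The second is the Puiseux theorem with a parameter.

**Theorem C** ([MPP19, Theorem 4.1]). *Let $\Omega\subset\mathbf C$ be a disc. Let $W(s,\tau,z)$ be monic in $z$, with coefficients holomorphic on $\Omega\times\{|\tau|<\epsilon\}$, and suppose its discriminant is a power of $\tau$ times a nowhere vanishing function. Then for some $N\geq 1$,*
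$$W(s,u^N,z)=\prod_i\bigl(z-\xi_i(s,u)\bigr),$$
*with each $\xi_i$ holomorphic on $\Omega\times\{|u|<\epsilon^{1/N}\}$.*

## 3 Coordinate-free invariants of admissible sections

An *invariant* is a function $I(f,g,p)$ with values in any set. It is defined when $f,g$ are real polynomials, $p$ is a non-singular point of $f=0$, and the germ of $g|_{f=0}$ at $p$ is non-zero. We assume neither semicontinuity nor computability.

### 3.1 No invariant serves in both halves

**Definition 1.** An invariant is *coordinate-free* if $I(f,g,p)=I(f',g',p')$ whenever $f=f'\circ\Psi$ and $g=c\,g'\circ\Psi$ near $p$. Here $c\neq0$ is a constant and $\Psi$ is a local analytic diffeomorphism taking $p$ to $p'$.

**Theorem 1.** *Let $I$ be a coordinate-free invariant which is constant on the section $\sigma_0$ of Example 1 for each of the four pairs $(f,g_{12})$, $(f,g_{21})$, $(f,g_{13})$ and $(f,g_{31})$. Then both parts of Theorem B become false, for $n=5$, if $\mathrm{ord}_p\,d|_{e=0}$ is replaced by $I(e,d,p)$.*

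*Proof.* All triples in $\mathbf R^4$ whose two polynomials vanish at $p$ with independent gradients have the same value of $I$. Call it $\iota$.

Let $j\in\{2,3\}$. The pair $(f,g_{j1})$ has value $\iota$ at $(1,0,0,0)$, and hence at the origin. Interchanging $t$ and $x$ shows that $(f,g_{1j})$ has value $\iota$ at the origin, and hence throughout $\sigma_0$. Now use the coordinate $t^{1/3}x$ near $t=1$ when $j=3$, and $(-t)^{1/2}x$ near $t=-1/2$ when $j=2$. After translating $t$, we obtain
$$I(f,z^2+x^3,0)=I(f,z^2-x^2,0)=\iota. \tag{1}$$

Put $e=f$, and let $w$ be a fifth variable. For part 1, take
$$F=w^3+3xw+2z,\qquad \sigma=\{(\tau,-\tau^2,\tau^6,\tau^3):\tau\in\mathbf R\}.$$
The discriminant $d$ is a constant multiple of $z^2+x^3$. Both $e$ and $d$ vanish on $\sigma$, with independent gradients for $\tau\neq0$. Together with (1), this gives $I(e,d,p)=\iota$ throughout $\sigma$. The other hypotheses clearly hold. But over $\sigma$ we have $F=(w-\tau)^2(w+2\tau)$, which is not delineable.

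For part 2, take $F=w^2-1$, $G=z-xw$ and $\sigma=\{(\tau,\tau,\tau^2,\tau):\tau\in\mathbf R\}$. Here $d=z^2-x^2$, and again $I(e,d,p)=\iota$ throughout $\sigma$. On the section $w=-1$ we have $G=2\tau$, which changes sign. ∎

Thus a pointwise invariant which makes both halves work in codimension two must depend on the coordinates.

### 3.2 Classification of the invariants which survive

**Definition 2.** Two non-zero real analytic germs $h,h'$ are *equivalent* if, after adjoining unused variables, $h'$ is a unit times $h\circ\Psi$ for a local analytic diffeomorphism $\Psi$. An invariant is *intrinsic* if it depends only on the equivalence class of the germ $g|_{f=0}$ at $p$.

**Definition 3.** The *exponent set* $\mathrm{Exp}(h)$ is the set of exponents occurring in the prime factorization of the germ $h$. It is empty when $h$ is a unit.

For example, $x^2y^2(z^2+x^3)^5$ has exponent set $\{2,5\}$ at the origin. Relative order, multiplicity and the exponent set are all intrinsic.

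**Theorem 2.** *An intrinsic invariant is constant on all admissible sections, in all dimensions, if and only if it is a function of $\mathrm{Exp}(g|_{f=0})$.*

In particular, on squarefree germs such an invariant can detect only whether $g(p)=0$. That information is already supplied by the lemma of [Mc99].

*Proof of sufficiency.* Let $\sigma$ be admissible and equal to the graph of $\theta:S\to\mathbf R$, and let $p=(p',\theta(p'))\in\sigma$. By Weierstrass preparation, $f=QW$ near $p$, where $Q,W$ are polynomials in $x_n$ with analytic coefficients, $Q(p)\ne0$, and $W$ is distinguished of degree $m$. Delineability gives $W(q,x_n)=(x_n-\theta(q))^m$ for $q\in S$ near $p'$.

The ring of germs on $f=0$ at $p$ is free of rank $m$ over the ring of germs at $p'$. Its norm $\mathrm{Nm}(h)=\mathrm{res}(W,h)$ is multiplicative and satisfies
$$\mathrm{Nm}(h)(q)=h(q,\theta(q))^m\qquad(q\in S\text{ near }p'). \tag{2}$$
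Moreover, $\mathrm{Nm}(g)$ divides $r$. In particular, $g|_{f=0}$ is a non-zero germ.

Let $M$ be its exponent set at $p$. Write it as a unit times $\prod_{j\in M}h_j^j$, where each $h_j(p)=0$ and $\prod h_j$ is squarefree. Each $\mathrm{Nm}(h_j)$ divides $r$, so it is order-invariant on $S$ near $p'$. It vanishes at $p'$, so by (2), $h_j$ vanishes on $\sigma$ near $p$.

A squarefree germ remains squarefree at nearby points, because its Weierstrass polynomial has non-zero discriminant. Hence the exponent set equals $M$ on a neighbourhood of $p$ in $\sigma$. Since $\sigma$ is connected, the exponent set is constant.

*Proof of necessity.* Let $I$ be intrinsic and constant on admissible sections. Consider a triple $(f_0,g_0,0)$ in $n$ variables, with exponent set $M$. All units are equivalent, so we may assume $M\ne\emptyset$. We may also assume $n\geq3$.

We shall construct one pair $(f,g)$ with two intersecting admissible sections. One contains a germ equivalent to $g_0|_{f_0=0}$, and the other a germ equivalent to the monomial $\prod_{j\in M}w_j^j$. This shows that $I(f_0,g_0,0)$ depends only on $M$.

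*Step 1: normalization.* We may take $f_0$ irreducible. The algebraic local ring of $f_0=0$ at the origin is regular, hence factorial. Its squarefree elements remain squarefree as analytic germs, since reduced algebraic local rings have reduced completions. We may therefore assume
$$g_0=\prod_{j\in M}g_j^j,$$
where the polynomials $g_j$ vanish at $0$ and their restrictions $h_j$ have squarefree product $H$. Put $h=\prod h_j^j$.

Choose generic linear coordinates $(z,x,y)$, with $x\in\mathbf R^{n-2}$. Then $f_0$ has constant leading coefficient in $y$, its zero set is locally a graph $y=\psi(z,x)$, and $h(z,0)$ has finite order $k\ge1$. Let $\psi_k$ be the Taylor polynomial of $\psi(z,0)$ of degree $k$. For a large integer $K$, substitute
$$x\mapsto x+cz^{k+1},\qquad y\mapsto y+\psi_k(z)+c'z^K,$$
with $(c,c')\in\mathbf R^{n-1}$ generic. Keeping the same names for the transformed functions, we have:

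- (a) $f_0$ has constant leading coefficient in $z$.
- (b) $h(z,0)$ and $g_0(z,0,0)$ have order $k$, while $\psi(z,0)$ and $f_0(z,0,0)$ have a common finite order $m>k$.
- (c) $f_0(z,0,0)$ and $g_0(z,0,0)$ have no common complex root other than $0$.

To see (c), note that each point of $f_0=g_0=0$ with $z\neq0$ lies on the new $z$-axis for exactly one complex value of $(c,c')$. These points form a set of dimension at most $n-2$, so a generic value avoids them all.

The germs $H$ and $H_z=\partial H/\partial z$ are coprime, since $H$ is squarefree and $H(z,0)\not\equiv0$. Their common complex zeros form the germ of an algebraic set of dimension less than $n-2$. Some non-zero real polynomial in $x$ vanishes on this germ. By the Nullstellensatz, a power $D(x)$ of that polynomial satisfies
$$D=\alpha H+\beta H_z \tag{3}$$
for real analytic germs $\alpha,\beta$.

Let $\nu=\mathrm{ord}_0D$. With a new variable $u$, define the polynomial $\Delta(x,u)=u^{-\nu}D(ux)$. Since $\Delta(x,0)$ is the initial form of $D$, we can choose a real $x^*\ne0$ with $\Delta(x^*,0)\ne0$.

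*Step 2: the two sections.* Introduce variables $w=(w_j)_{j\in M}$, take $z$ as the last variable, and put
$$f=f_0(z,ux,y),\qquad G_j=g_j(z,ux,y)+w_j\Delta(x,u)^2,\qquad g=\prod_{j\in M}G_j^j .$$
In the subspace $y=w=0$, let $S_1$ be the $u$-axis and let $S_2$ be the line $u=0,\ x\in\mathbf Rx^*$. Over every point of either line, $f$ and $g$ specialize to $f_0(z,0,0)$ and $g_0(z,0,0)$. So $f$ is delineable on both lines. The sections $\sigma_i=S_i\times\{0\}$ are non-singular and meet at the origin.

We claim that $r=\mathrm{res}(f,g)$ has order $k$ at every $q\in S_1\cup S_2$. By (a), $r$ is a constant times the product of the values of $g$ at the complex roots of $f$. By (c), only the $m$ roots $\zeta$ near $0$ affect its order.

Over the point $q+\lambda^mv$, for any direction $v$, property (b) gives $\zeta=O(\lambda)$ and then $g(\zeta)=O(\lambda^k)$. Thus $r(q+\lambda^mv)=O(\lambda^{mk})$, and $\mathrm{ord}_q r\ge k$. If $v$ is the $y$-direction, then $\psi(\zeta,0)=\lambda^m$ and $g(\zeta)=h(\zeta,0)$. In that case $|\zeta|$ is comparable to $|\lambda|$, and $|r|$ to $|\lambda|^{mk}$. This proves the claim, so $\sigma_1$ and $\sigma_2$ are admissible.

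Near either section, $(z,x,u,w)$ are coordinates on $f=0$, and there
$$G_j=h_j(z,ux)+w_j\Delta^2 .$$

*Step 3: a germ on $\sigma_2$.* At the point $x=x^*$ of $\sigma_2$, all the $G_j$ vanish and the matrix $(\partial G_j/\partial w_i)$ is invertible. So the $G_j$ are part of a coordinate system, and $g|_{f=0}$ is equivalent to $\prod w_j^j$.

*Step 4: a germ on $\sigma_1$.* At the point $u=1$ of $\sigma_1$, use the coordinates $X=ux$ and $w'_j=u^{-2\nu}w_j$. Then $G_j=h_j(z,X)+w'_jD(X)^2$. Hence $\prod G_j=H+\varepsilon D^2$, where $\varepsilon$ vanishes on $w'=0$. By (3),
$$\prod G_j=\text{unit}\cdot(H+\varepsilon'H_z^2),$$
where $\varepsilon'$ also vanishes on $w'=0$.

We remove the perturbation by the device in Tougeron's implicit function theorem [To72]. Taylor's formula gives
$$H(z+H_z\xi,X)=H+H_z^2\bigl(\xi+\xi^2R(z,X,\xi)\bigr)$$
with $R$ analytic. Solve $\xi+\xi^2R=\varepsilon'$ for an analytic $\xi$ vanishing on $w'=0$. Let $\Psi$ replace $z$ by $z+H_z\xi$ and fix the other coordinates. It is a local diffeomorphism, it is the identity on $w'=0$, and
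$$\prod (h_j\circ\Psi)=\text{unit}\cdot\prod G_j .$$

For $i\ne j$, the germs $h_i\circ\Psi$ and $G_j$ are coprime, because their restrictions to $w'=0$ are the coprime germs $h_i$ and $h_j$. By unique factorization, each $G_j$ is a unit times $h_j\circ\Psi$. Therefore $g|_{f=0}$ is equivalent to $h$, as required. ∎

## 4 Relative order over unreduced cells

The cell in Example 1 was built using a pivot below the level of $f$. We now show that the conjecture holds when the lower levels involve neither pivots nor nullification.

**Definition 4.** Let $J_m\subset\mathbf Q[x_1,\dots,x_m]$ be a finite set of non-zero polynomials, and put $J_{j-1}=P(J_j)$ for $j=m,\dots,2$. Let $F_j$ be the product of the distinct irreducible factors of elements of $J_j$ which involve $x_j$. For $S\subseteq\mathbf R^m$, let $S_j$ be its projection to $\mathbf R^j$. We call $S$ an *unreduced cell* for $J_m$ if, for each $j\le m$, the polynomial $F_j$ is delineable on $S_{j-1}$ and $S_j$ is one of its sections or sectors.

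These are the cells which Brown–McCallum lifting constructs in the absence of nullification [Mc98, Br01]. Put $\Pi_j=F_1\cdots F_j$. Then $\mathrm{ldcf}(F_j)$ and $\mathrm{discr}(F_j)$ divide a power of $\Pi_{j-1}$.

**Theorem 3.** *Let $f,g\in\mathbf Q[x_1,\dots,x_n]$ have positive degree in $x_n$. Suppose $\mathrm{ldcf}(f)\,\mathrm{discr}(f)\,\mathrm{res}(f,g)$ is non-zero and each of its irreducible factors divides an element of $J_{n-1}$. Let $S$ be an unreduced cell for $J_{n-1}$, of any codimension, on which $f$ is delineable. Then $\mathrm{ord}_p\,g|_{f=0}$ is constant on each section of $f$ over $S$ on which $\nabla f$ does not vanish.*

Let $\mathcal O$ be the ring of germs of holomorphic functions of $(s,\tau)$ along $[0,1]\times\{0\}\subset\mathbf C^2$. Its units are the elements with no zero on this segment. Call an element *steady* if it is a power of $\tau$ times a unit. Extracting the largest power of $\tau$ from each factor shows that every factor of a steady element is steady.

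**Lemma 1.** *Let $F$ be a polynomial in $j$ variables, and let $\gamma'\in\mathcal O^{j-1}$ make $\mathrm{ldcf}(F)\circ\gamma'$ and $\mathrm{discr}(F)\circ\gamma'$ steady. Let $\theta(s)$ be analytic on $[0,1]$, and a root of $F(\gamma'(s,0),z)$ of constant finite multiplicity $m$. Then $F(\gamma',z)=QW$ in $\mathcal O[z]$, where $Q(s,0,\theta(s))$ never vanishes and, for some $N$,*
$$W(s,u^N,z)=\prod_{i=1}^m\bigl(z-\xi_i(s,u)\bigr).$$
*Here $\xi_i\in\mathcal O$, $\xi_i(s,0)=\theta(s)$, and $\xi_i-\xi_k$ is steady for $i\ne k$.*

*Proof.* The Weierstrass factorizations at the points $(s,0,\theta(s))$ agree by uniqueness, and so define $Q$ and $W$. The discriminant of $W$ divides $\mathrm{discr}(F)\circ\gamma'$ and is therefore steady. Apply Theorem C on a thin rectangle about $[0,1]$, which is conformally a disc. The differences of the roots are steady because they divide the discriminant. ∎

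**Lemma 2.** *Let $S$ be an unreduced cell and $\alpha:[0,1]\to S_j$ an analytic path. Let $\gamma_0(\tau)$ be a complex analytic arc with $\gamma_0(0)=\alpha(0)$ and $\Pi_j\circ\gamma_0\not\equiv0$. Then there is $\gamma\in\mathcal O^j$ such that $\gamma(s,0)=\alpha(s)$, $\gamma(0,\tau)=\gamma_0(\tau)$, and $\Pi_j\circ\gamma$ is steady.*

*Proof.* We use induction on $j$, the case $j=0$ being empty. The induction hypothesis supplies the first $j-1$ components $\gamma'$. Let $\theta$ and $\eta_0$ be the last components of $\alpha$ and $\gamma_0$. We must choose the last component $\eta$ of $\gamma$ so that $F_j(\gamma',\eta)$ is steady.

If $S_j$ is a sector, take $\eta=\eta_0(\tau)+\theta(s)-\theta(0)$. Then $F_j(\gamma',\eta)$ is a unit.

If $S_j$ is a section, apply Lemma 1 to $F_j$ and write $\tau=u^N$. Let $\kappa$ be the largest order in $u$ of a difference $\eta_0(u^N)-\xi_i(0,u)$, and let $C$ be the set of indices attaining it. We have $1\le\kappa<\infty$.

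Multiplying $u$ by an $N$th root of unity permutes the $\xi_i$ and preserves $C$. So the average $\mu$ of the $\xi_k$, $k\in C$, is a holomorphic function of $(s,\tau)$. Put
$$\eta^*=\eta_0(\tau)+\mu(s,\tau)-\mu(0,\tau).$$
This has the required values on $s=0$ and on $\tau=0$. Differences of roots indexed by $C$ are steady and have order at least $\kappa$ at $s=0$, so they are divisible by $u^\kappa$. Hence, for $k\in C$,
$$\eta^*-\xi_k=u^\kappa\bigl(b_k(s)+O(u)\bigr),\qquad b_k(0)\ne0 .$$

Suppose first that $N\nmid\kappa$, and choose an $N$th root of unity $\omega$ with $\omega^\kappa\ne1$. The difference $\xi_k(s,\omega u)-\xi_k(s,u)$ is steady, and its leading term is $(1-\omega^\kappa)b_k(s)u^\kappa$. So $b_k$ has no zero on $[0,1]$, and we take $\eta=\eta^*$.

Suppose next that $N\mid\kappa$. Choose $\lambda\in\mathbf C$ outside the finitely many real curves $\{-b_k(s)/s:0<s\le1\}$, and take $\eta=\eta^*+\lambda s\tau^{\kappa/N}$.

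In both cases, $\eta-\xi_k$ is $u^\kappa$ times a unit for every $k\in C$. For $i\notin C$, the difference $\xi_k-\xi_i$ is steady of order less than $\kappa$, so $\eta-\xi_i$ is steady too. Since $Q(s,\tau,\eta)$ is a unit, $F_j(\gamma',\eta)$ is steady. ∎

*Proof of Theorem 3.* Let $p,q$ be points of the section joined by an analytic path in it. By symmetry and connectedness, it suffices to show that the relative order at $q$ is at most that at $p$.

The complex hypersurface $f=0$ near $p$ projects onto an open set, so $\Pi_{n-1}$ does not vanish identically on it. A generic line in its local coordinates therefore gives an arc $(\gamma_0,\eta_0)$ through $p$ on which $\Pi_{n-1}\not\equiv0$ and $g$ has order $\mathrm{ord}_p\,g|_{f=0}$. Extend $\gamma_0$ to $\gamma$ along the projected path by Lemma 2, and apply Lemma 1 to $f$.

One root, say $\xi_1$, satisfies $\xi_1(0,u)=\eta_0(u^N)$. Each conjugate $\xi_1(s,\omega u)$ agrees with it at $s=0$. Since differences of distinct roots are steady, all these conjugates coincide. Thus $\xi_1$ is a holomorphic function of $(s,\tau)$.

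The function $g(\gamma,\xi_1)$ divides $\mathrm{res}(W,g(\gamma,z))$, which divides the steady element $\mathrm{res}(f,g)\circ\gamma$. So its order in $\tau$ is the same at $s=1$ as at $s=0$. At $s=1$, the arc $(\gamma,\xi_1)$ passes through $q$ and lies in $f=0$. Its order there is therefore at least $\mathrm{ord}_q\,g|_{f=0}$. ∎

**Remark 1.** Nullification must be excluded even at isolated points. Order the variables of Example 1 as $y\prec x\prec t\prec z$. The factor $y+tx$ is then nullified only at $y=x=0$. All projection factors below the level of $z$ are order-invariant on the line above that point, but the relative order of $g_{11}$ is not constant on the section over this line.

## 5 Detailed discussion of two families of examples

### 5.1 Multiplicity along singular sections

Theorem 3 shows that multiplicity is constant on non-singular sections over unreduced cells. On singular sections it is not constant even up to a bounded factor.

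**Theorem 4.** *For every integer $a\ge2$ there are $f,g\in\mathbf Q[t,x,y,z]$ and an open interval $T\ni0$ such that $T\times\{(0,0,0)\}$ is an unreduced cell for $\{f,g\}$, and*
$$\mathrm{mult}_{(t,0,0,0)}(f,g)=\begin{cases}2a^2(a+2)&\text{for }t=0,\\ 3a(a+1)&\text{for all small }t\ne0.\end{cases}$$
*The ratio of these values exceeds $2a/3$.*

Give $t,x,y,z$ the weights $0,a,a+1,1$, and call a weighted homogeneous polynomial a *form*. Put
$$L=a(a+1),\qquad X=x^{a+1},\qquad Y=y^a .$$
A form in $t,x,y$ whose weight is divisible by $L$ is homogeneous in $X,Y$. For fixed $t$, its *roots* will mean its zeros $v=X/Y\in\mathbf C\cup\{\infty\}$.

**Lemma 3.** *Let $f,g$ be rational forms whose weights are positive multiples of $L$. Suppose that in each the pure power of $z$ has a non-zero constant coefficient. Put $\Phi=\mathrm{discr}(f)\,\mathrm{discr}(g)\,\mathrm{res}(f,g)$. Suppose that neither $0$ nor $\infty$ is a root of $\Phi$ at $t=0$, and that the number of distinct roots is constant for complex $t$ near $0$. Then $T\times\{(0,0,0)\}$ is an unreduced cell for $\{f,g\}$, for some open interval $T\ni0$.*

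*Proof.* Each irreducible factor of $\Phi$ is a form divisible by neither $x$ nor $y$. It is therefore either a polynomial in $t$ which is non-zero at $0$, or homogeneous of positive degree in $X,Y$. The product of the factors of the second kind is $F_3$.

For $t$ near $0$, $F_3$ has the same roots as $\Phi$. They are simple for generic $t$, and hence, by the hypothesis on their number, for $t=0$. So $F_3(0,1,y)$ has full degree and no repeated zero. By homogeneity, the leading coefficient and discriminant of $F_3$ have the shapes $c(t)$ and $\delta(t)x^e$, with $c(0)\delta(0)\ne0$ and $e>0$. Thus $F_2=x$ and $F_1(0)\ne0$.

Let $T$ be the sector of $F_1$ containing $0$. Over $T\times\{0\}$, the polynomial $F_3$ is $c(t)$ times a power of $y$. Over $T\times\{(0,0)\}$, the product $fg$ is a constant times a power of $z$. Both are delineable. ∎

We shall use the following calculation. Since $L$ is even,
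$$\mathrm{discr}(z^L+Bz+A)=\pm\bigl(L^LA^{L-1}-(L-1)^{L-1}B^L\bigr).$$
For $A=X-Y$ and $B=xy^{a-1}$, the roots of $\kappa A^{L-1}-B^L$ are the zeros of
$$Q_\kappa(v)=\kappa(v-1)^{L-1}-v^a .$$
For $\kappa\ge1$ these zeros are simple and differ from $0$ and $1$. Indeed, a multiple zero must equal $-a/(a^2-1)$, where $|v|<1<|v-1|$. Distinct values of $\kappa$ give coprime polynomials.

*Verification of Example 2.* Here $a=2$. At $t=0$ we have $g-f=Bz+2A$, so $\mathrm{res}(f,g)=A(64A^5-B^6)$. The two discriminants correspond to $\kappa=6^6/5^5$ and $\kappa=3^{11}/5^5$. All roots of $\Phi$ are therefore simple, finite and non-zero, and Lemma 3 applies.

The ideal $(f,g)$ is generated by $f$ and
$$g-(3-t)f=(t-2)z^6+(t-1)xyz+tx^3 .$$
At $(t_0,0,0,0)$ their initial forms, for ordinary degree, are $-y^2$ and $(t_0-1)xyz+t_0x^3$. The multiplicity is at least $2\cdot3$, with equality exactly when these are coprime. That happens exactly when $t_0\ne0$.

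*Proof of Theorem 4.* Put $k=3L-a^2$ and
$$f=z^L+xy^{a-1}z+X-(1+t+t^L)Y .$$
Where $xy\ne0$, write $(x,y,z)=(v\tau^a,v\tau^{a+1},w\tau)$, so that $v=X/Y$. A form $h$ becomes a power of $\tau$ times $\bar h=h(t,v,v,w)$. The plane curve
$$E_t:\quad \bar f=w^L+v^a(w+v-1-t-t^L)=0$$
passes through $(v,w)=(1,t)$. At this point of $E_0$, both $v$ and $w$ are local coordinates. We construct $g$ so that it meets $E_t$ to order $k$ at $(1,t)$.

*Step 1: the fibre $t=0$.* The common zeros of $f$ and $x-\lambda z^a$ with $z=1$ satisfy
$$y^a-\lambda y^{a-1}=1+\lambda^{a+1}.$$
For large $\lambda$ this equation has $a$ distinct non-zero solutions. Their $a$th powers are distinct, because the equation determines $y^{a-1}$ from $y^a$. They give $a$ distinct values $v=\lambda^{a+1}/y^a$. These are all the roots of $\mathrm{res}(f,x-\lambda z^a)$, which has degree $a$ in $X,Y$.

Any fixed $v\neq 0$ arises for only finitely many $\lambda$, since $\lambda=v/w^a$ for a point $(v,w)\in E_0$. We can therefore choose integers $\lambda_1,\dots,\lambda_a$ so that the resulting $a^2$ values are distinct, differ from $1$, and are not roots of $\mathrm{discr}(f)$. Put $h=\prod_i(x-\lambda_iz^a)$. Then $z^kh$ has weight $3L$. At $t=0$, the form $\mathrm{res}(f,z^kh)$ has the $k$-fold root $1$ and these $a^2$ simple roots.

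*Step 2: deformation.* Every integer at least $a(a-1)$ is a non-negative integer combination of $a$ and $a+1$. So for $0\le i<k$ there is a monomial $m_i$ in $x,y,z$ of weight $3L$ and degree $i$ in $z$. On $E_0$, the function $\bar m_i$ has order exactly $i$ at $(1,0)$.

Require $z^kh+\sum c_im_i$ to vanish to order at least $k$ on $E_t$ at $(1,t)$. This is a square linear system for the $c_i$, whose coefficients are rational functions of $t$ regular at $0$. At $t=0$ its matrix is triangular and invertible, and its solution is zero.

Solve the system, and multiply the resulting expression by a common denominator $\delta(t)$ with $\delta(0)=1$. Then add a constant multiple of $(\delta-1)z^{2L}f$ to make the coefficient of $z^{3L}$ constant. We obtain a form $g_1$ which equals $z^kh$ at $t=0$.

For small $t$, the value $1$ is a root of $\mathrm{res}(f,g_1)$ of multiplicity at least $k$. By Step 1 and continuity, its multiplicity is exactly $k$ and the other $a^2$ roots are simple.

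*Step 3: the discriminant of $g$.* Put $g=g_1+qf$, where $q\in\mathbf Q[x,y,z]$ is a generic form of weight $2L$. This changes neither the ideal nor the resultant. Work at $t=0$, and let $\Sigma$ consist of $0$, $\infty$ and the roots of $\mathrm{discr}(f)\,\mathrm{res}(f,g_1)$. We claim that the roots of $\mathrm{discr}(g)$ are simple and lie outside $\Sigma$.

Fix $v\in\Sigma$, and specialize $x,y$ accordingly. The polynomial $f$ has a simple zero at every zero it shares with $g_1$. So $g_1+cf$ is squarefree for a generic constant $c$. Such a constant is realized by taking $q$ to be a multiple of $X^2$ or $Y^2$. Hence $v$ is not a root of $\mathrm{discr}(g)$ for generic $q$.

Over $v\notin\Sigma$, we have $\bar f\ne0$ at the zeros of $\bar g$. A multiple root of the discriminant there requires one of the following:

- a point with $\bar g=\bar g_w=\bar g_v=0$;
- a point with $\bar g=\bar g_w=\bar g_{ww}=0$;
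- two points, with the same $v$, at which $\bar g=\bar g_w=0$.

For $0\le i\le3$ there is a monomial of weight $L$ and degree $i$ in $z$, because $L-3\ge a(a-1)$. Multiplying it by $Y$ and by $X$ shows that the space of polynomials $\bar q$ contains $v^{e_i}w^i$ and $v^{e_i+1}w^i$ for some $e_i$. The three cases therefore impose $3$, $3$ and $4$ independent affine conditions on $q$. The points concerned depend on only $2$, $2$ and $3$ parameters. So a generic $q$ avoids all three cases, and the claim follows.

The number of distinct roots of $\Phi$ is now constant near $t=0$, and Lemma 3 provides the cell.

*Step 4: multiplicities.* For small $t$, the only common zeros of $f$ and $g$ with $xy=0$ lie on the $t$-axis. Steps 1 and 2 then show that the cycle of $f=g=0$ is $kC+C_1+\dots+C_{a^2}$. Its components have the injective parametrizations
$$C:\ (t,\tau^a,\tau^{a+1},t\tau),\qquad C_i:\ \bigl(t,v_i(t)\tau^a,v_i(t)\tau^{a+1},w_i(t)\tau\bigr),$$
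where $v_i,w_i$ are analytic and $w_i(0)\ne0$.

Each $C_i$ is smooth along the $t$-axis, and so is $C$ for $t\neq0$. At the origin, the maximal ideal of $C$ pulls back to $(t,\tau^a)$, so $C$ has multiplicity $a$. By additivity, the total multiplicity is $k+a^2=3a(a+1)$ for small $t\ne0$. At $t=0$ it is $ak+a^2=2a^2(a+2)$. ∎

**Remark 2.** The schemes in Theorem 4 are not reduced. In Example 2 all components have coefficient one, because the resultant has simple roots. So the multiplicity of the reduced variety also fails to be constant on unreduced cells.

### 5.2 The cost of enforcing invariance

One could try to rescue the conjectured invariance by subdividing cells. The next theorem bounds the cost from below, whatever algorithm is used. Its proof combines Example 1 with the doubling construction of [DH88, BD07].

**Theorem 5.** *Let $\ell\ge1$ and $n=4\ell+7$. There is a formula $\phi$ in $n$ ordered variables, consisting of four ECs and one inequality $g\ge0$, all of total degree at most $5$, with the following properties. Here $f=0$ denotes the EC of level $n$, which is non-singular.*

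1. *Fully reduced projection at the four EC levels gives a truth-invariant CAD with $27$ cells.*
2. *In the same ordering, every truth-invariant CAD with $\mathrm{ord}_p\,g|_{f=0}$ constant on each true cell has at least $2^{2^\ell}$ cells.*

*Proof.* Order the variables as follows: first $u_\ell,v_\ell$; then $w_i,c_i,u_{i-1},v_{i-1}$ for $i=\ell,\dots,1$; and finally $t,x,x',y,z$. Let $H$ be the sum of the squares of $v_\ell$, of $v_0-2u_0^2+1$, and of the polynomials
$$c_i^2-c_i,\qquad u_{i-1}-u_i-c_i(w_i-u_i),\qquad v_{i-1}-w_i-c_i(v_i-w_i) \tag{4}$$
for $1\le i\le\ell$. Put $f=z^2-y$, $g=z^2+tx+Hx'$, and
$$\phi\equiv[\,f=0\wedge y-x=0\wedge x'=0\wedge x=0\wedge g\ge0\,].$$
Its truth set is the subspace $x=x'=y=z=0$.

Eliminating $z$ produces the factors $y$ and $y+tx+Hx'$. Eliminating $y$ produces $x$ and $(1+t)x+Hx'$. The next two steps leave only $1+t$. So the parameter space has three cells. Lift with respect to the pivots, extending their sectors trivially as in [EBD20]. This gives nine cells over each parameter cell. The result is clearly truth-invariant, which proves part 1.

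On the truth set, the relative order is $2$ where $t=H=0$, and $1$ elsewhere. For a CAD as in part 2, the set $H=0$ is therefore a union of cells of the induced CAD of $\mathbf R^{4\ell+2}$.

Put $T_0(u)=2u^2-1$ and $T_i=T_{i-1}\circ T_{i-1}$. In the space of the variables up to $v_i$, define $Z_i$ by $v_\ell=0$, by the vanishing of (4) for all indices greater than $i$, and by $v_i=T_i(u_i)$. Thus $Z_0=\{H=0\}$.

Suppose $Z_{i-1}$ is a union of cells. The cardinality of its fibres over the space of the variables up to $w_i$ is constant on induced cells [DEM26, Proposition 2]. By (4), the only possible points of such a fibre are
$$(c_i,u_{i-1},v_{i-1})=(0,u_i,w_i)\quad\text{and}\quad(1,w_i,v_i).$$
Both occur exactly when the earlier equations hold, $w_i=T_{i-1}(u_i)$ and $v_i=T_{i-1}(w_i)$. These conditions therefore define a union of cells. Its projection is $Z_i$, which is consequently a union of cells as well.

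By induction, $Z_\ell=\{(u,0):T_\ell(u)=0\}$ is a union of cells. But $T_\ell$ is the Chebyshev polynomial of degree $2^{2^\ell}$, so this set consists of $2^{2^\ell}$ distinct points. ∎

## 6 Conclusion and further work

The codimension hypothesis in Theorem A is sharp. For arbitrary admissible sections, the strongest intrinsic conclusion is constancy of the exponent set, and no coordinate-free pointwise invariant can support both halves of the lifting argument. Relative order is constant on non-singular sections over unreduced cells. A single pivot at a lower level, or a single point of nullification, can destroy that conclusion, and multiplicity does not extend it to singular sections.

An argument of this two-part form in higher codimension therefore needs data which depend on the coordinates, or data attached to the cell rather than to its points. The supporting submanifolds of [MBM] are of the second kind.

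We leave two questions open. The first is whether the ratio in Theorem 4 can be unbounded when $f=g=0$ is reduced. The second is how to classify the intrinsic invariants which are constant over unreduced cells. By Theorem 3, this class is strictly larger than the one in Theorem 2.
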